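# VERIFIED BOUNDS IN LINEAR TIME FOR LEAST SQUARES PROBLEMS WITH AN OPTIMAL GEOMETRIC MULTILEVEL PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous error bounds for sparse least squares problems and underdetermined systems are obtained without factoring or inverting the system matrix. The matrix is assumed to have a bounded stencil on a $d$-dimensional mesh, with a geometric hierarchy satisfying a standard scaling condition. If the additive multilevel preconditioner gives the Gram matrix a bounded condition number, then full rank and error bounds are verified deterministically in $\mathcal O(m+n)$ operations on numbers of $\mathcal O(\log n)$ bits. No sign pattern, diagonal dominance or smoothness of the entries is needed. The quality of the preconditioner is proved by the algorithm, so a poor preconditioner can cause failure but no false result. A second method has polylogarithmic overhead and covers any uniformly convergent linear iteration that is local on every scale, including such iterations for nonsymmetric and indefinite systems. The results are asymptotic, and the constants are large.

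**Key words.** Verified error bounds, least squares, minimum norm solution, sparse matrix, multilevel preconditioner, linear complexity.

**AMS subject classifications.** 65G20, 65F20, 65F50, 65N55

## 1. Introduction.

Our subject is the cost of rigorous error bounds for $A^+b$ when $A$ is large and sparse. Rump [20] set the goal of obtaining such bounds at a cost proportional to that of an approximate solution, and reached it for dense QR-based solvers. He takes an approximate inverse $S$ of the triangular factor and proves that $AS$ is nearly orthogonal. As he points out, $S$ is full, which limits the method for sparse problems.

Verification for sparse systems is also one of Neumaier's grand challenges [16]. The methods of Rump and Ogita [22], Terao and Ozaki [24], and Rump [21] replace the inverse by sparse factorizations. On a three-dimensional grid, classical elimination takes order $n^2$ operations and order $n^{4/3}$ storage [15]. A multilevel solver, where it works, takes $\mathcal O(n)$ operations per digit. For such problems a factor of order $n$ remains between solving and verifying.

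This gap has been closed in special cases. Monotone matrices can be verified with an iterative solver [17]. For discretized diffusion equations, flux reconstruction gives guaranteed bounds by using the differential equation [19]. For elliptic operators there are also approximate inverses and factorizations of almost linear size [3, 23]. Some structure seems indispensable. Even for triangular matrices, a guaranteed estimate of $\|A^{-1}\|$ is, under technical assumptions, as hard as testing whether a matrix product vanishes [8]; see [7] for the cost of verifying products in real arithmetic.

We show that the structure that makes a geometric multilevel solver fast is enough. We keep the idea of certifying $AS$, but take for $S$ the rectangular matrix of all multilevel basis vectors. Then $B:=SS^T$ is the preconditioner of Bramble, Pasciak and Xu [5].

The main result is Theorem 3.2. Let $H$ be symmetric with a bounded stencil, let the hierarchy be expanding in the sense of Definition 2.1, and suppose the eigenvalues of $BH$ lie in $[\alpha,\beta]$ with $\alpha>0$. Then this enclosure can be *proved*, up to constant factors, in
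$$\mathcal O\big((\beta/\alpha)^{2d+1}\,n\big)$$
operations. For bounded $\beta/\alpha$ this is the cost of a bounded number of solver steps. Error bounds for underdetermined systems and least squares problems follow in Sections 4 and 5. Section 6 treats more general iterations at polylogarithmic extra cost. We know of no earlier linear-time verification method for the class of Theorem 3.2.

The proof removes, on every level, the basis vectors near the walls of a nested grid. What remains can be eliminated in linear time. A bounded number of shifted grids suffices to recover the spectral bounds for the whole matrix by averaging.

Several ingredients are borrowed. The redundant matrix $S^THS$ was studied by Griebel [11]. Shifting goes back to Hochbaum and Maass [12] and Baker [2], and shifted dissections with coarse information on their walls to Arora [1]. The use of an odd number of diagonal shifts is as in Chan [6]. Deleting each vertex with small probability to simplify a graph is known as fractional fragility [9]. The elimination is a form of nested dissection [10], and Section 6 uses the ordering argument behind weak coloring numbers [14].

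Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\preceq$ is the Loewner order. Distances in $\mathbb R^d$ are taken in the maximum norm. We fix $d$ and an integer $c\ge2$, and assume $2\le n\le m\le n^c$.

A number is *short* if it is an integer multiple of $2^{-p}$ of modulus at most $2^p$, where $p=\mathcal O(\log n)$. All input numbers are short unless stated otherwise. An *operation* is an arithmetic operation, integer division, comparison or memory access on short numbers. Constants in $\mathcal O(\cdot)$ depend only on $c$, $d$ and the constant in the word length of the input. Rounding errors are accounted for in all results.

## 2. Hierarchies and auxiliary estimates.

Level $0$ is the finest level, and level $l$ has mesh width $2^l$.

**Definition 2.1.** A *hierarchy* consists of disjoint index sets $I_0,\dots,I_L$ of sizes $n_l$, short positions $z_i\in\mathbb Z^d$ for all indices, and prolongations $P_l\in\mathbb R^{n_{l-1}\times n_l}$, $1\le l\le L$, such that

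- (a) $n_0=n$, $N:=\sum_l n_l\le cn$, and $L\le c\log_2 n$;
- (b) each cube $2^l(z+[0,1)^d)$, $z\in\mathbb Z^d$, contains the positions of at most $c$ indices of $I_l$;
- (c) $|(P_l)_{ij}|\le c$, and $(P_l)_{ij}=0$ if $z_i$ and $z_j$ have distance greater than $c2^l$.

The hierarchy is *expanding* if
$$\|P_{k+1}\cdots P_l\,y\|\ge c^{-1}2^{(l-k)/c}\|y\|\qquad\text{for all }k<l\text{ and all }y. \tag{2.1}$$
A matrix $H\in\mathbb R^{n\times n}$ is *local* if $H_{ij}=0$ whenever $z_i$ and $z_j$ have distance greater than $c$.

The scaling of the basis vectors is part of the $P_l$. Condition (2.1) concerns the hierarchy alone and holds for the usual finite element hierarchy, see Section 5. It is needed for the success of our test, but not for the correctness of its answer. The other conditions can be checked by inspection.

Define
$$S_0:=I,\qquad S_l:=P_1\cdots P_l,\qquad S:=(S_0,\dots,S_L)\in\mathbb R^{n\times N},\qquad B:=SS^T\succeq I .$$
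Neither $S$ nor $B$ is ever formed. By (b) and (c), each $P_l$ has $\mathcal O(1)$ nonzero entries per row and column. Hence $\|P_l\|\le a$ for a constant $a\ge1$.

The kernel of $S$ has a sparse basis. For $y=(y_1,\dots,y_L)$ with $y_l\in\mathbb R^{n_l}$ and $y_0:=0$, define $Z\in\mathbb R^{N\times(N-n)}$ by
$$(Zy)_l:=y_l-P_{l+1}y_{l+1}\quad(0\le l<L),\qquad (Zy)_L:=y_L .$$
Then $Z$ is injective, and $SZ=0$ by telescoping. Since $S$ has rank $n$, the range of $Z$ is $\ker S$. Furthermore,
$$(Z^Tv)_l=v_l-P_l^Tv_{l-1}\qquad(1\le l\le L). \tag{2.2}$$

**Lemma 2.2.** *There is an integer $\zeta\ge1$, depending only on $c$ and $d$, with the following property. For symmetric $H$ and $\alpha>0$, the spectrum of*
$$M:=S^THS+\alpha\zeta ZZ^T \tag{2.3}$$
*consists of the $n$ eigenvalues of $BH$ and $N-n$ further eigenvalues. If the hierarchy is expanding, the latter lie in $[\alpha,\alpha\zeta^2]$.*

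*Proof.* We have $MS^T=S^T(HB)$ and $MZ=Z(\alpha\zeta Z^TZ)$, and the matrix $(S^T,Z)$ is nonsingular. This gives the splitting of the spectrum. Since $\|Z\|\le1+a$, it remains to bound $Z$ from below.

Let $w=Zy$, so that $P_ly_l=y_{l-1}-w_{l-1}$. By induction, for $1\le k\le l$,
$$P_{l-k+1}\cdots P_l\,y_l=y_{l-k}-\sum_{i=1}^{k}P_{l-k+1}\cdots P_{l-i}\,w_{l-i},$$
where an empty product is the identity. Put $j:=\lceil c\log_2(2c)\rceil$ and $k:=\min(j,l)$. The factor in (2.1) is at least $2$ if $k=j$. Otherwise it is at least $1/c$, and $y_{l-k}=0$. With terms of negative index set to zero, it follows that
$$\|y_l\|\le\tfrac12\|y_{l-j}\|+ca^j\sum_{i=1}^j\|w_{l-i}\| .$$
Taking Euclidean norms over $l$ gives $\|y\|\le2cja^j\|Zy\|$. Any integer $\zeta\ge\max\{(1+a)^2,(2cja^j)^2\}$ will do. □

Spectral bounds pass from a symmetric matrix to its principal submatrices. The next lemma is a converse.

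**Lemma 2.3.** *Let $M$ be symmetric, and let $D_0,\dots,D_{q-1}$ be diagonal matrices with entries $0$ and $1$ such that $\frac1q\sum_sD_s\succeq(1-\varepsilon)I$, where $0\le\varepsilon<1/3$. Suppose $0\le\alpha_1\le\beta_1$ and*
$$\alpha_1D_s\preceq D_sMD_s\preceq\beta_1D_s\qquad\text{for all }s.$$
*Then*
$$\|M\|\le\frac{\beta_1}{1-3\varepsilon}\qquad\text{and}\qquad\lambda_{\min}(M)\ge(1-\varepsilon)\alpha_1-3\varepsilon\|M\| . \tag{2.4}$$

**Remark.** Neither sparsity nor decay of the entries of $M$ is required. This matters because, for rough coefficients, the coupling between distant levels in $S^THS$ need not be small.

*Proof.* Put $E_s:=I-D_s$ and $E:=\frac1q\sum_sE_s$, so that $0\preceq E\preceq\varepsilon I$. The average $\overline M:=\frac1q\sum_sD_sMD_s$ satisfies $(1-\varepsilon)\alpha_1I\preceq\overline M\preceq\beta_1I$ and
$$M-\overline M=EM+ME-\frac1q\sum_sE_sME_s .$$
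For every $v$ we have $|\frac1q\sum_sv^TE_sME_sv|\le\|M\|\,v^TEv$. Therefore $\|M-\overline M\|\le3\varepsilon\|M\|$, which implies both assertions. □

We now choose the submatrices. Let $q$ be odd, $c':=4c+1$, and $s\in\{0,\dots,q-1\}$. The *walls* of level $l$ for the shift $s$ are the hyperplanes on which one coordinate equals
$$c'\,(s2^L+kq2^l)\qquad\text{for some }k\in\mathbb Z . \tag{2.5}$$
They divide $\mathbb R^d$ into half-open cubes of side $c'q2^l$, the *cells* of level $l$. For a fixed shift, each cell of level $l$ lies in a cell of level $l+1$.

An index $i\in I_l$ is *kept* if $z_i$ has distance greater than $2c2^l$ from all walls of level $l$. From now on, $D_s\in\mathbb R^{N\times N}$ is the diagonal projector onto the indices kept for the shift $s$.

**Lemma 2.4.** *Every index is kept for at least $q-d$ shifts. Hence $\frac1q\sum_sD_s\succeq(1-d/q)I$.*

*Proof.* The numbers (2.5) equal $c'2^l(s2^{L-l}+kq)$. Since $q$ is odd, every multiple of $c'2^l$ is of this form for exactly one $s$. Since $c'>4c$, each coordinate of $z_i$ is within distance $2c2^l$ of at most one such multiple. So each of the $d$ coordinates excludes at most one shift. □

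## 3. Verification of the preconditioned spectrum.

On the kept indices, definiteness can be tested in linear time.

**Lemma 3.1.** *Let a hierarchy, an odd $q\le n^{\mathcal O(1)}$, a shift $s$, a symmetric local matrix $H$, and short numbers $\lambda$, $\nu$ and $\delta>0$ be given. Define*
$$f(v):=(Sv)^TH(Sv)+\lambda\|Z^Tv\|^2+\nu\|v\|^2 .$$
*There is a deterministic test with the following properties.*

1. *If it accepts, then $f(v)\ge-\delta\|v\|^2$ for all $v$ with $v=D_sv$.*
2. *It accepts if $f(v)\ge2\delta\|v\|^2$ for all $v$ with $v=D_sv$.*

*The test needs $\mathcal O(q^{2d}n)$ operations and storage for $\mathcal O(q^dn)$ short numbers.*

*Proof.* The components of $v=(v_0,\dots,v_L)$ that are not kept are fixed at zero. Put $n_{L+1}:=0$, so that vectors on level $L+1$ are empty. For $0\le l\le L$ consider the quadratic form
$$f_l:=x_0^THx_0+\sum_{k=0}^{l}\Big(\nu\|v_k\|^2+\lambda\|v_{k+1}-P_{k+1}^Tv_k\|^2\Big)$$
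in the independent variables $v_0,\dots,v_{l+1}$ and $x_{l+1}\in\mathbb R^{n_{l+1}}$, where
$$x_k:=v_k+P_{k+1}x_{k+1}\qquad(0\le k\le l). \tag{3.1}$$
By (2.2) we have $f_L=f$. Setting $v_{l+1}=x_{l+1}=0$ in $f_l$ gives $f(v_0,\dots,v_l,0,\dots,0)$.

*The test.* We maintain a sparse symmetric matrix $W$, regarded as a quadratic form. Initially $W=H$, in the variables $x_0$. Rounding means rounding to the nearest multiple of a power of two $\eta$. The test rejects as soon as an entry of $W$ exceeds a threshold $\Gamma$ in modulus. Both $\eta$ and $\Gamma$ are fixed below. Stage $l=0,\dots,L$ has two parts.

- (S) Substitute $x_l=v_l+P_{l+1}x_{l+1}$ in $W$, add $\nu\|v_l\|^2+\lambda\|v_{l+1}-P_{l+1}^Tv_l\|^2$, and round.
- (E) Treat the kept components of $v_l$ one after another. Let $\pi$ be the diagonal entry of $W$ for the current component. Reject if $\pi<\delta$. Otherwise let $u$ be its column divided by $\pi$ and rounded. Replace $W$ by $W-\pi uu^T$, delete the row and column of this component, and round.

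After stage $l$, the form $W$ depends only on $v_{l+1}$ and $x_{l+1}$. The test accepts if it completes stage $L$, when $W$ is empty.

*Fill and cost.* Each scalar variable has the position of its index. We claim that at the start of stage $l$, every nonzero entry of $W$ joins two variables within distance $2c2^l$ of a common cell of level $l$. For $l=0$ this holds because $H$ is local.

Assume the claim for $l$. For a cell $Q$ of level $l$, let $V(Q)$ consist of

- the kept components of $v_l$ within distance $2c2^l$ of $Q$, and
- the variables in $v_{l+1}$ and $x_{l+1}$ within distance $2c2^{l+1}$ of $Q$.

Nonzero entries of $P_{l+1}$ join positions at distance at most $2c2^l$. So each entry produced by the substitution lies in some block $V(Q)\times V(Q)$. The same holds for the added terms: for the $j$th component of $v_{l+1}-P_{l+1}^Tv_l$, take the cell containing $z_j$.

A kept component of $v_l$ has distance greater than $2c2^l$ from all cells but its own. It therefore belongs to exactly one set $V(Q)$. Its column is supported in that set, and its elimination causes fill only in $V(Q)\times V(Q)$. Rounding creates no nonzero entries. Since $Q$ lies in a cell of level $l+1$, the claim follows for $l+1$.

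By Definition 2.1(b) we have $|V(Q)|=\mathcal O(q^d)$. Each variable belongs to $\mathcal O(1)$ of these sets, so each row of $W$ has $\mathcal O(q^d)$ nonzero entries. Part (S) costs $\mathcal O(q^d(n_l+n_{l+1}))$ operations, and each elimination costs $\mathcal O(q^{2d})$. Since $N\le cn$, the stated counts follow once we know that all numbers are short.

*Rounding errors.* After (S), and after each elimination in stage $l$, we have the identity of quadratic forms
$$f_l=\sum_j\pi_j\,\ell_j^{\,2}+W+e . \tag{3.2}$$
The sum runs over the eliminations so far, $\pi_j\ge\delta$, and $\ell_j$ is the linear form with the coefficients $u$ of the $j$th elimination. The form $e$ collects the rounding errors and the deleted entries. Each of its terms is a product of two components of the vectors $v_k$, $x_k$, with a coefficient of modulus at most $\Gamma\eta$. Indeed, a deleted entry has modulus at most $\pi\eta\le\Gamma\eta$.

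Since $\|P_k\|\le a$ and $L\le c\log_2n$, each component of $x_k$ is, by (3.1), a linear form of norm $n^{\mathcal O(1)}$ in the independent variables. We can therefore fix in advance an integer $\Gamma_0=n^{\mathcal O(1)}$ that bounds these norms, the norms of $H$ and of all $f_l$, the number of terms of $e$, and both $\delta$ and $1/\delta$. Put
$$\Gamma:=6\Gamma_0^3,$$
and let $\eta$ be the largest power of two with $\Gamma_0^3\Gamma\eta\le\delta$. Then all numbers in the test are short, and $\|e\|\le\delta$ throughout. If the test accepts, then (3.2) gives $f\ge e$, which proves assertion 1.

Now assume the hypothesis of assertion 2. The matrix of $f_l-e$ has norm at most $2\Gamma_0$, and its principal block for $v_0,\dots,v_l$ is $\succeq\delta I$. The form $\ell_j$ contains the $j$th eliminated variable with coefficient $1$ and contains no variable eliminated earlier. For any values of the remaining variables, the eliminated ones can thus be chosen to make all $\ell_j$ vanish.

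By (3.2), $W$ is consequently the minimum of $f_l-e$ over the eliminated variables, that is, a Schur complement. Hence every pivot is at least $\delta$, and
$$\|W\|\le2\Gamma_0+4\Gamma_0^2/\delta\le\Gamma .$$
So the test never rejects. □

We can now prove the main result.

**Theorem 3.2.** *Let a hierarchy, a symmetric local matrix $H$, and short numbers $0<\alpha\le\beta$ be given. With $\zeta$ from Lemma 2.2, put*
$$K:=\beta/\alpha,\qquad \mu:=\alpha/2,\qquad\overline\mu:=2\zeta^2\beta .$$
*There is a deterministic test with the following properties.*

1. *If it accepts, then $H$ is positive definite and*
$$\mu B^{-1}\preceq H\preceq\overline\mu B^{-1}. \tag{3.3}$$
2. *It accepts if the hierarchy is expanding and*
$$\alpha B^{-1}\preceq H\preceq\beta B^{-1}. \tag{3.4}$$

*The test needs $\mathcal O(K^{2d+1}n)$ operations and storage for $\mathcal O(K^dn)$ short numbers.*

**Remark.** Condition (3.4) says that the eigenvalues of $BH$ lie in $[\alpha,\beta]$. It is the usual hypothesis for the convergence rate of preconditioned conjugate gradients. The numbers $\alpha$ and $\beta$ may come from an unverified estimate. One may also try $(\alpha,\beta)=(2^{-j},2^j)$ for $j=1,2,\dots$. A wrong guess never leads to a false statement.

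*Proof.* Let $M$ be as in (2.3), and put $\beta':=\zeta^2\beta$ and $\delta:=\alpha/16$. Let $q$ be the smallest odd integer with $q\ge32d\beta'/\alpha$. For each of the $q$ shifts, apply Lemma 3.1 to the quadratic forms of
$$M-(\alpha-2\delta)I\qquad\text{and}\qquad(\beta'+2\delta)I-M .$$
Accept if all $2q$ tests accept. Since $q=\mathcal O(K)$, the cost is as stated.

Under the hypotheses of assertion 2, Lemma 2.2 gives $\alpha I\preceq M\preceq\beta'I$. Both matrices above are then $\succeq2\delta I$, and all tests accept.

Conversely, suppose all tests accept. Then
$$\tfrac{13}{16}\alpha\,D_s\preceq D_sMD_s\preceq\tfrac{19}{16}\beta'D_s\qquad\text{for all }s.$$
By Lemma 2.4 we may apply Lemma 2.3 with $\varepsilon:=\alpha/(32\beta')\le1/32$. It yields $\|M\|\le\frac{38}{29}\beta'\le2\beta'$ and
$$\lambda_{\min}(M)\ge\tfrac{31}{32}\cdot\tfrac{13}{16}\,\alpha-\tfrac{3}{16}\,\alpha>\tfrac12\alpha .$$
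By Lemma 2.2 the eigenvalues of $BH$ are eigenvalues of $M$, whether or not the hierarchy is expanding. This proves (3.3). □

## 4. Underdetermined linear systems.

A matrix with $n$ columns *has local rows* if any two columns with nonzero entries in a common row have positions at distance at most $c$. Each row then has $\mathcal O(1)$ nonzero entries. With $m$ rows, its Gram matrix is local and is computed exactly in $\mathcal O(m)$ operations.

Inverting (3.3) gives
$$\frac{\|S^Tr\|^2}{\overline\mu}\le r^TH^{-1}r\le\frac{\|S^Tr\|^2}{\mu}\qquad\text{for all }r\in\mathbb R^n. \tag{4.1}$$
The blocks of $S^Tr$ obey $r_0=r$ and $r_l=P_l^Tr_{l-1}$. This recursion amplifies rounding errors by at most $n^{\mathcal O(1)}$. Moreover, $\|S^Tr\|\ge\|r\|\ge n^{-\mathcal O(1)}$ for a nonzero vector with short entries. Hence $\|S^Tr\|$ can be enclosed to relative accuracy $1/n$ in $\mathcal O(n)$ operations.

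**Theorem 4.1.** *Let $A\in\mathbb R^{n\times m}$ be such that $A^T$ has local rows, and suppose the test of Theorem 3.2 accepts $H:=AA^T$. Then $A$ has full rank. For $b,\widetilde w\in\mathbb R^n$, $\widetilde x\in\mathbb R^m$ and $r:=A\widetilde x-b$,*
$$\frac{\|S^Tr\|^2}{\overline\mu}\;\le\;\|A^+b-\widetilde x\|^2\;\le\;\|\widetilde x-A^T\widetilde w\|^2+\frac{\|S^Tr\|^2}{\mu}. \tag{4.2}$$
*The test and the bounds together need $\mathcal O(m+K^{2d+1}n)$ operations.*

**Remark.** The choice $\widetilde x:=A^T\widetilde w$ can be evaluated exactly. For this choice, the upper and lower bounds on the Euclidean error differ by the factor $2\zeta\sqrt K$, independently of the condition number of $A$.

*Proof.* Full rank follows from $H\succ0$. As in [13, 20], write
$$\widetilde x-A^+b=(I-A^+A)(\widetilde x-A^T\widetilde w)+A^+r .$$
The two terms are orthogonal, $I-A^+A$ is an orthogonal projector, and $\|A^+r\|^2=r^TH^{-1}r$. Now use (4.1). □

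## 5. Least squares problems.

Let $\mathbf 1$ denote a vector of ones, and define
$$g:=\mathbf 1+|P_1|\big(\mathbf 1+|P_2|(\mathbf 1+\cdots+|P_L|\mathbf 1)\big)\in\mathbb R^n .$$
This vector is computed, with upward rounding, in $\mathcal O(n)$ operations. Its $i$th entry bounds the 1-norm of the $i$th row of $S$, so $B_{ii}\le g_i^2$.

**Theorem 5.1.** *Let $A\in\mathbb R^{m\times n}$ have local rows, and suppose the test of Theorem 3.2 accepts $H:=A^TA$. Then $A$ has full rank. For $b\in\mathbb R^m$, $\widetilde x\in\mathbb R^n$ and $r:=A^T(b-A\widetilde x)$,*
$$\frac{\|S^Tr\|}{\sqrt{\overline\mu}}\le\|A(A^+b-\widetilde x)\|\le\frac{\|S^Tr\|}{\sqrt\mu} \tag{5.1}$$
*and, entrywise,*
$$|A^+b-\widetilde x|\le\frac{\|S^Tr\|}{\mu}\;g . \tag{5.2}$$
*The test and the bounds together need $\mathcal O(m+K^{2d+1}n)$ operations.*

*Proof.* Again $H\succ0$ gives full rank. The error is $H^{-1}r$, and $\|AH^{-1}r\|^2=r^TH^{-1}r$. So (5.1) follows from (4.1). By the Cauchy–Schwarz inequality,
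$$|(H^{-1}r)_i|^2\le(H^{-1})_{ii}\;r^TH^{-1}r\le\frac{B_{ii}}{\mu}\cdot\frac{\|S^Tr\|^2}{\mu},$$
which proves (5.2). □

For a symmetric local system $Hx=b$ whose matrix is accepted, the same proof gives (5.2) with $r:=b-H\widetilde x$. The smallest singular value can also be verified to any fixed relative accuracy.

**Corollary 5.2.** *Let the hierarchy be expanding, let $A$ have local rows, and let $A^TA$ satisfy (3.4). Given short numbers $0<\varepsilon\le1$ and $0\le\theta\le(1-\varepsilon)\sigma_{\min}(A)^2$, the inequality $\sigma_{\min}(A)^2>\theta$ is verified in $\mathcal O(m+(K/\varepsilon)^{2d+1}n)$ operations.*

*Proof.* We have $\varepsilon A^TA\preceq A^TA-\theta I\preceq A^TA$. Apply Theorem 3.2 to $A^TA-\theta I$ with the parameters $\varepsilon\alpha$ and $\beta$. □

We next exhibit a standard class for which all hypotheses hold. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a fixed triangulation. Refine it $L$ times by shape-regular uniform midpoint subdivision. Let $U_0\supset\dots\supset U_L$ be the spaces of continuous piecewise linear functions that vanish on $\partial\Omega$ and have a fixed number of components. Their mesh widths are $h_l=2^lh_0$. The multilevel norm equivalence [4, 18] states that
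$$\min\Big\{\sum_lh_l^{-2}\|\varphi_l\|_{L^2}^2:\ \varphi=\sum_l\varphi_l,\ \varphi_l\in U_l\Big\}\;\asymp\;\|\varphi\|_{H^1}^2\qquad(\varphi\in U_0), \tag{5.3}$$
where $\asymp$ denotes two-sided bounds with constants independent of $L$.

Scale the nodal basis of $U_l$ by $h_0^{1-d/2}\,2^{\lfloor l(1-d/2)\rfloor}$, and let $P_l$ represent the inclusion $U_l\subset U_{l-1}$. As positions take the nodes divided by $h_0$ and rounded. For suitable $c$ this is a hierarchy.

A function in $U_l$ with coefficient vector $y$ has $L^2$-norm $\asymp h_l\|y\|$. Representing the same function on level $k<l$ shows $\|P_{k+1}\cdots P_ly\|\asymp2^{l-k}\|y\|$, so the hierarchy is expanding. Let $\varphi_x\in U_0$ have the coefficient vector $x$. Then (5.3) gives
$$x^TB^{-1}x=\min\{\|v\|^2:Sv=x\}\asymp\|\varphi_x\|_{H^1}^2 .$$
With the trial parameters in the remark after Theorem 3.2, we obtain the following.

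**Corollary 5.3.** *In this setting, let $A$ have local rows and satisfy $\|Ax\|\asymp\|\varphi_x\|_{H^1}$. Then full rank, the bounds (5.1) and (5.2) for $A$, and the bound (4.2) for $A^T$ are verified in $\mathcal O(m+n)$ operations. The constant depends on those in the equivalence, but the algorithm need not know them.*

An example, by Korn's inequality, is the weighted strain matrix of linear elasticity with a bounded and uniformly positive material tensor. The tensor may change arbitrarily from element to element. The algorithm sees only the matrix and the hierarchy.

## 6. General multilevel iterations.

Theorem 3.2 requires symmetry, definiteness, an additive preconditioner and, for success, (2.1). All four requirements can be dropped at the price of a polylogarithmic factor.

A *circuit* is a directed acyclic graph with weighted edges and with distinguished sources (inputs) and sinks (outputs). Entry $(i,j)$ of its matrix is the sum, over all paths from input $j$ to output $i$, of the products of the weights. Its size is the number of nodes and edges. For an integer $\tau\ge2$, we call the circuit *$\tau$-local* if its nodes have positions in $\mathbb R^d$ and levels in $\{0,\dots,\tau\}$ such that

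- the depth and all degrees are at most $\tau$;
- the weights are multiples of $2^{-\tau}$ of modulus at most $2^\tau$ (they need not be short);
- each cube $2^l(z+[0,1)^d)$, $z\in\mathbb Z^d$, contains at most $\tau$ nodes of level $l$;
- an edge between levels $k$ and $l$ has length at most $\tau2^{\max(k,l)}$.

For instance, take a V-cycle on a hierarchy, with short weights, bounded stencils and a bounded number of Jacobi steps on each level. It is an $\mathcal O(\log n)$-local circuit of size $\mathcal O(n)$. Its matrices need be neither symmetric nor of Galerkin type. Inputs and outputs of a circuit may lie on any level, which permits local refinement.

**Lemma 6.1.** *The trace of a square matrix given by a $\tau$-local circuit of size $T$ can be computed exactly in $T\tau^{\mathcal O(1)}$ operations.*

*Proof.* Order the nodes by increasing level, breaking ties arbitrarily. For a node $v$, consider the paths that start or end in $v$ and on which $v$ is the largest node. Let $U(v)$ be the set of nodes on these paths. Let $a_v$ be the vector of their weighted sums from $v$ to the outputs, and $b_v$ the vector of their weighted sums from the inputs to $v$.

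Every path from an input to an output splits uniquely at its largest node. The matrix is therefore $\sum_va_vb_v^T$, and its trace is $\sum_vb_v^Ta_v$.

A backward and a forward search from $v$ through smaller nodes find $U(v)$. Evaluation in topological order then gives $a_v$, $b_v$ and $b_v^Ta_v$. All path sums have $\mathcal O(\tau^2)$ bits, so this takes $|U(v)|\tau^{\mathcal O(1)}$ operations.

If $v$ has level $l$, every node of $U(v)$ is within distance $\tau^22^l$ of $v$. A given node thus belongs to $U(v)$ for at most $\tau(2\tau^2+1)^d$ nodes $v$ of each level. Hence $\sum_v|U(v)|\le T(\tau+1)\tau(2\tau^2+1)^d$. □

Consider now the iteration $x_{k+1}=x_k+Y(b-Ax_k)$ with $x_0=0$. Then $x_t=Y_tb$, where
$$Y_t:=\sum_{k<t}(I-YA)^kY\qquad\text{and}\qquad I-Y_tA=(I-YA)^t .$$

**Theorem 6.2.** *Let $A\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{n\times m}$ be given by $\tau$-local circuits of total size $T$. Assume that the outputs of each have the same positions and levels as the corresponding inputs of the other. Then $\|I-Y_tA\|_F^2$ and $\|Y_t\|_F^2$ can be computed exactly in $T(t\tau)^{\mathcal O(1)}$ operations. Moreover:*

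1. *If $\|I-Y_tA\|_F\le\frac12$, then $A$ has full rank and $\|A^+\|\le\chi:=2\|Y_t\|_F$.*
2. *If in addition $m=n$, or $Y=CA^T$ for some $C$, then $\chi\le3\sqrt n\,\|A^+\|$.*
3. *If $K\ge1$ and $\|(I-YA)^k\|\le n^c(1-1/K)^k$ for all $k$, then the condition in assertion 1 holds for $t=\lceil K\ln(2n^{c+1/2})\rceil$.*

**Remark.** The factor $n^c$ allows convergence to be measured in any norm that is polynomially equivalent to the Euclidean norm. If $\tau$ and $K$ are polylogarithmic in $n$, the verification costs as much as polylogarithmically many solver steps.

*Proof.* A circuit for $Y_t$ is obtained by chaining $t$ steps and passing copies of $b$ and $x_k$ along at their own positions. It is $\mathcal O(t\tau)$-local and has size $\mathcal O(tT)$. Reversing the edges transposes a circuit, and concatenation multiplies circuits. Thus Lemma 6.1 applies to the three traces in
$$\|I-Y_tA\|_F^2=n-2\operatorname{tr}(Y_tA)+\operatorname{tr}(A^TY_t^TY_tA),\qquad\|Y_t\|_F^2=\operatorname{tr}(Y_t^TY_t).$$

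Assertion 1 follows from $\frac12\|x\|\le\|Y_tAx\|\le\|Y_t\|_F\|Ax\|$; compare [20, Lemma 2.3]. In assertion 2 we have $Y=YAA^+$. Hence $Y_t=(Y_tA)A^+$ and $\|Y_t\|_F\le\frac32\sqrt n\,\|A^+\|$. Assertion 3 follows from $\|(I-YA)^t\|_F\le n^{c+1/2}e^{-t/K}$. □

Once $\chi$ is known, we have $\|A^+b-\widetilde x\|\le\chi^2\|A^T(b-A\widetilde x)\|$ for least squares problems, and $\|A^{-1}b-\widetilde x\|\le\chi\|b-A\widetilde x\|$ for square systems. For the underdetermined system $A^Tx=b$, the error is at most $\|\widetilde x-A\widetilde w\|+\chi\|A^T\widetilde x-b\|$ for every $\widetilde w$.

## 7. Performance aspects.

For bounded $K$, the counts in Theorems 4.1 and 5.1 have the order of the input size. The $2q$ tests in Theorem 3.2 are independent. Within a stage of one test, the eliminations in different cells are independent as well, apart from adding up their updates.

The constants in our proof are far too large for practical use. With the value of $q$ chosen above, a single cell would be wider than any mesh of realistic size. The algorithms have not been implemented, and we claim no speed-up at present problem sizes.

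The Gram matrix is formed exactly. In our model this costs a constant factor in word length, so squaring the condition number is harmless. The theorems say nothing about a fixed format such as binary64 at condition numbers near the reciprocal of the unit roundoff, a range that the methods in [20, 24] address. Nor do they give a fast method for arbitrary sparsity patterns.

## 8. Summary.

For a symmetric local matrix and an expanding geometric hierarchy, a bounded condition number of the positive definite preconditioned system can be verified deterministically in linear time. This yields full rank and error bounds for the corresponding least squares and minimum norm problems, at the cost of a bounded number of solver steps. For this class, verification costs no more than solving up to a constant factor, even though the solver is linear in the problem size. Other uniformly convergent linear iterations that are local on every scale can be verified with polylogarithmic overhead.
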